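# Scheduling of heterogeneous energy stores: a short proof of the priority rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator with several energy stores, differing in capacity, power and efficiency, must decide at each time which to charge and which to discharge. Zachary showed that, when the objective is to minimise unserved energy and the value of stored energy is linearised over one time step, a priority rule with cross-charging makes this decision optimally. We give a shorter proof. Every decision is bounded in value by a concave function of one variable, and the rule attains the maximum of that function. The argument treats surplus, shortfall and tied priorities together, and needs only that the marginal values of stored energy lie between 0 and 1. We also prove these bounds, by a comparison which shows at the same time that greedy policies suffice, provided that policies may depend on the past.

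**Notation**

| | |
|---|---|
| $S$ | finite set of stores |
| $E_i,\ P_i,\ Q_i,\ \eta_i$ | capacity, output power, input power and efficiency of store $i$ |
| $s_i(t),\ r_i(t)$ | level of store $i$ after step $t$, and its change during that step |
| $\mathit{re}(t)$ | residual energy (generation less demand) |
| $a_i,\ b_i$ | most that store $i$ can deliver, or absorb, in the current step |
| $u(r)$ | imbalance left by the decision $r$ |
| $\mathit{ue}(t)$ | cumulative unserved energy |
| $v_i$ | marginal value of energy in store $i$ |
| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$ |

## 1 Introduction

An electricity system supplied mainly by wind and sun may need several storage technologies, since cheap capacity, cheap power and high efficiency are seldom found together. The stores must then be coordinated, and it can even pay to move energy from one to another at a loss. Zachary [1] approaches this problem through a value function on the store levels. His main result ([1], Proposition 2) is that the linearised problem at each time step is solved by an explicit priority rule.

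Much of the related literature concerns discharging. Edwards et al. [2] establish the optimality of greedy operation for a single discharging store, and [3–5] study fleets ordered by remaining discharge duration. Recent adequacy studies [6, 7] also use duration-based rules. For the value-based rule, with unequal efficiencies and cross-charging, the only earlier proof known to us is that of [1].

That proof first fixes the imbalance by appealing to a multi-period theorem on greedy policies, itself proved by repeated modification of the whole future schedule. It then derives four exchange conditions on an optimiser and argues that they identify it with the output of the rule. Finally it removes ties by perturbation. The proof given here replaces all of these steps with one inequality, in which the rule gives equality. It uses no duality theory and does not need the existence of an optimiser in advance.

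The ingredients are classical. Taking divisible items in order of unit value is Dantzig's solution of the continuous knapsack problem [8], and maximising the area between demand and supply curves is standard in economics (see Samuelson [9]). The treatment of a store as a buyer and a seller, at prices set by its marginal value and efficiency, is also established (see Geis et al. [10]). Xu et al. [11, Proposition 4] show, for one store, that a nonnegative marginal value excludes simultaneous charging and discharging. Our contribution is to include spilled and unserved energy in the two curves, so that the whole rule becomes a single pass along them.

Section 2 gives the model and Section 3 the results, with the propositions numbered as in [1]. Section 4 contains an example and Section 5 concludes. The proofs are in the Appendix and rely on no outside results.

## 2 Model

The model is that of [1]. Store $i\in S$ has positive parameters $E_i,P_i,Q_i$ and an efficiency $\eta_i\in(0,1]$, with losses counted on input. Its level evolves in discrete time according to

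$$
s_i(t)=s_i(t-1)+r_i(t),\qquad 0\le s_i(t)\le E_i,\qquad -P_i\le r_i(t)\le\eta_iQ_i. \tag{1}
$$

The residual energy process $(\mathit{re}(t),\,t\ge1)$ is unaffected by the operation of the stores.

When a single step $t$ is under discussion we write $s=s(t-1)$, $r=r(t)$ and $e=\mathit{re}(t)$. The constraints (1) then become

$$
-a_i\le r_i\le\eta_ib_i,\qquad a_i=\min(P_i,s_i),\qquad b_i=\min\bigl(Q_i,(E_i-s_i)/\eta_i\bigr). \tag{2}
$$

We call a decision $r$ *admissible* if it satisfies (2). Its *imbalance* is

$$
u(r)=e+\sum_i r_i^- -\sum_i r_i^+/\eta_i, \tag{3}
$$

which is continuous and strictly decreasing in each $r_i$. The *spilled energy* is $u(r)^+$ and the *unserved energy* is $u(r)^-$. An admissible decision is *feasible* if

$$
e\ge0\ \Rightarrow\ u(r)\ge0,\qquad\quad e\le0\ \Rightarrow\ u(r)\le0. \tag{4}
$$

Some stores may charge while others discharge, and this is called *cross-charging*.

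A *feasible policy* makes a feasible decision at every step. We write $\mathit{ue}(t)$ for its unserved energy summed over steps $1,\dots,t$. The aim is to minimise this total, or its expectation, over a given finite period.

## 3 Structure of optimal policies

### 3.1 Greedy policies

A feasible decision is *greedy* if it is componentwise maximal among feasible decisions when $e\ge0$, and componentwise minimal when $e<0$. A policy is greedy if all its decisions are. An admissible $r$ is feasible and greedy exactly when

$$
u(r)>0\ \Rightarrow\ r_i=\eta_ib_i\text{ for all }i,\qquad\quad u(r)<0\ \Rightarrow\ r_i=-a_i\text{ for all }i. \tag{5}
$$

Indeed, under (5) a nonzero imbalance has the same sign as $e$, which gives (4), and any further move in the relevant direction breaks (2) or (4). Conversely, if a feasible decision fails (5), some rate can be moved a little further.

**Proposition 1.** *Consider a feasible policy started from $s(0)$, and let $\hat s(0)$ be any vector of levels within the capacities. There is a greedy policy started from $\hat s(0)$ whose cumulative unserved energy satisfies*

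$$
\widehat{\mathit{ue}}(t)\le \mathit{ue}(t)+\sum_i\bigl(s_i(0)-\hat s_i(0)\bigr)^+\qquad\text{for all }t. \tag{6}
$$

*Its decision at time $t$ depends only on its own levels $\hat s(t-1)$, on $\mathit{re}(t)$, and on the original decision $r(t)$.*

Informally, a unit of energy missing from a store can cost at most one unit of unserved demand. The case $\hat s(0)=s(0)$ shows that nothing is lost by restricting attention to greedy policies, as in [1]. Unequal starting levels will give the bounds on marginal values in Section 3.3. (For a single store, monotonicity in the starting level is also shown in [7, Appendix A.2].)

### 3.2 Non-anticipatory policies

We call a policy *non-anticipatory* if, for given starting levels, its decision at time $t$ depends only on $\mathit{re}(1),\dots,\mathit{re}(t)$. By its last sentence, Proposition 1 preserves this property.

This is the sense used in the proof of Proposition 1 in [1]. The definition in the text of [1] is narrower, allowing dependence only on the current levels and current residual energy. Pathwise improvement within that narrower class is not always possible, as the following example shows. The distinction has no bearing on Proposition 2.

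**Example 1.** Take two initially full stores with $(E_1,\eta_1)=(1,1)$ and $(E_2,\eta_2)=(2,\tfrac12)$, and with all powers equal to 1. One policy of the narrower kind can produce both of the following feasible trajectories, and each serves all demand.

| residual energies | successive levels |
|---|---|
| $1,\,-1,\,-2$ | $(1,2),\ (1,1),\ (0,0)$ |
| $2,\,-1,\,1,\,-2,\,-\tfrac34$ | $(1,\tfrac74),\ (0,\tfrac74),\ (1,\tfrac74),\ (0,\tfrac34),\ (0,0)$ |

A greedy policy is still at $(1,2)$ after step 1 of either sequence. If it is of the narrower kind, it therefore acts identically at step 2 of both. To serve the first sequence it must move to $(1,1)$. On the second it then holds at most $5/2$ after step 3, against a remaining demand of $11/4$.

### 3.3 Value functions

Fix a time step and a stochastic description of the future under which the expected total shortfall is finite. Let $-V(s)$ be the infimum, over feasible non-anticipatory policies, of the expected future unserved energy from levels $s$. Taking expectations in (6) gives

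$$
V(s)-V(\hat s)\le\sum_i(s_i-\hat s_i)^+ .
$$

Apply this in both directions to states which differ in one coordinate. It follows that the partial derivatives $v_i=\partial V/\partial s_i$, wherever they exist, satisfy

$$
0\le v_i\le1,\qquad i\in S. \tag{7}
$$

The linearisation of [1] replaces the change in $V$ over one step by $\sum_i v_ir_i$. The scheduling problem is then to maximise

$$
F(r)=\sum_i v_ir_i-u(r)^- \tag{8}
$$

over feasible decisions $r$. From here on the $v_i$ may be any numbers satisfying (7), so the approximate marginal values used in the applications of [1] are covered too.

The *discharging order* lists the stores by increasing $v_i$, and the *charging order* lists them by decreasing $\eta_iv_i$. Ties are broken arbitrarily.

**Proposition 2** (Zachary's priority rule). *Assume (7). For any levels $s$ and residual energy $e$, the following procedure gives a feasible, greedy decision $\hat r$ which maximises (8).*

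- *If $e\ge0$, offer the surplus to the stores in charging order, each store $j$ absorbing as much as possible up to $b_j$. Any remainder is spilled.*
- *If $e<0$, draw the shortfall from the stores in discharging order, each store $i$ delivering as much as possible up to $a_i$. Any remainder is unserved.*
- *Then let $i$ be the first store in discharging order which has delivered less than $a_i$, and let $j$ be the first in charging order which has absorbed less than $b_j$. If both exist and*

$$
v_i<\eta_jv_j, \tag{9}
$$

  *cross-charge from $i$ to $j$ until one of them reaches its limit, and repeat this step. Otherwise stop.*

*Here $\hat r_i$ is $\eta_i$ times the energy absorbed by store $i$, less the energy it delivers. No store does both. When the procedure stops, no remaining pair satisfies (9). If energy is spilled or unserved, there is no cross-charging.*

The idea is to regard unserved energy as an unlimited source costing 1 per unit, and spillage as an unlimited use worth nothing. Once the volume traded is fixed, one can do no better than to take the cheapest sources and the most valuable uses. Only that volume remains to be chosen, and (9) says that increasing it is still profitable.

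## 4 Application to three stores

**Example 2.** Take the efficiencies $\eta=(0.4,0.7,0.9)$ used in [1] for hydrogen, compressed air and batteries. As illustrative data, let

$$
v=(0.2,0.5,0.8),\qquad a=(10,4,1),\qquad b=(5,3,2),\qquad e=-6.
$$

The hydrogen store covers the shortfall at a cost of $1.2$. Its next two units go to the battery and gain $0.72-0.2=0.52$ each. Its last two go to the compressed air store and gain $0.35-0.2=0.15$ each. A further unit would cost $0.5$ and be worth only $0.35$, so the procedure stops at $\hat r=(-10,1.4,1.8)$, with $F(\hat r)=0.14$. The numbers $0.52$, $0.15$ and $-0.15$ are the first three slopes of the concave function $G$ in the Appendix.

## 5 Conclusions

When marginal values lie in $[0,1]$, the linearised scheduling problem reduces to the choice of one number, the volume cross-charged. The priority rule increases this volume for as long as doing so gains value. The multi-period problem is needed only to show that true marginal values lie in this range.

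As in [1], optimality refers to the linearised problem, and we have not estimated the error of the linearisation. We have also not considered network constraints.

## Appendix A Proofs

The proof of Proposition 2 can be read independently of that of Proposition 1.

**Proof of Proposition 1.** We construct the new policy forwards in time. Put $D(t)=\sum_i(s_i(t)-\hat s_i(t))^+$. Given $\hat s(t-1)$, define for $x\in\mathbb R^S$

$$
\Phi(x)=u(x)^-+\sum_i\bigl(s_i(t)-\hat s_i(t-1)-x_i\bigr)^+ .
$$

Start from $x=r(t)$, where $\Phi=u(r(t))^-+D(t-1)$. We make two adjustments, taking the stores in a fixed order, and neither increases $\Phi$.

1. *Restore the capacity constraints.* If store $i$ would overflow, lower $x_i$ until it ends exactly full. Then $u^-$ does not increase and the $i$th summand is zero. If it would end at a level $-\delta<0$, raise $x_i$ by $\delta$. Since $x_i$ remains nonpositive, $u^-$ rises by at most $\delta$, while the $i$th summand falls by $\delta$. Both changes move $x_i$ towards zero, so $x$ is now admissible at $\hat s(t-1)$.

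2. *Reduce the imbalance.* If $u(x)>0$, raise rates until $u=0$ or all are at their upper limits. This leaves $u^-=0$ and does not increase the sum. If $u(x)<0$, lower rates until $u=0$ or all are at their lower limits. Since $\eta_i\le1$, a reduction of $\delta$ takes at least $\delta$ from $u^-$, and it adds at most $\delta$ to the sum.

The result $\hat r(t)$ satisfies (5), and its construction uses only $\hat s(t-1)$, $\mathit{re}(t)$ and $r(t)$. The inequality $\Phi(\hat r(t))\le\Phi(r(t))$ reads

$$
u(\hat r(t))^-+D(t)\le u(r(t))^-+D(t-1).
$$

Summing over time gives (6). ∎

The truncation in the first adjustment is taken from [1]. On its own it can violate (4), by cancelling only one side of a cross-charge. The second adjustment restores (4) as well as making the decision greedy.

**Proof of Proposition 2.** Starting from 0, lay intervals $I_i$ of lengths $a_i$ end to end in discharging order. Put $A=v_i$ on $I_i$, and $A=1$ on the remaining *tail* of $[0,\infty)$. Similarly lay intervals $J_j$ of lengths $b_j$ in charging order, and put $B=\eta_jv_j$ on $J_j$ and $B=0$ on the tail. All intervals are closed on the left and open on the right.

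By (7), $A$ is nondecreasing and $B$ is nonincreasing. Hence

$$
G(w)=\int_0^{e^++w}B-\int_0^{e^-+w}A,\qquad w\ge0,
$$

is concave. Its right derivative is the step function $g(w)=B(e^++w)-A(e^-+w)$, which eventually equals $-1$. So $G$ is maximised at the first point $\hat w\ge0$ with $g(\hat w)\le0$.

*The bound.* Let $r$ be feasible, with imbalance $u$, and put

$$
X=\sum_i r_i^-+u^-,\qquad Y=\sum_j r_j^+/\eta_j+u^+ .
$$

By (3), $Y-X=e$. Thus $X=e^-+w$ and $Y=e^++w$, where $w=\min(X,Y)\ge0$.

Form a set $I$ of length $X$ by taking length $r_i^-$ from each $I_i$ and $u^-$ from the tail of $A$. Form a set $J$ of length $Y$ by taking $r_j^+/\eta_j$ from each $J_j$ and $u^+$ from the tail of $B$. This is possible by (2). Among sets of a given length, an initial segment minimises the integral of a nondecreasing function and maximises that of a nonincreasing one. Therefore

$$
F(r)=\int_JB-\int_IA\ \le\ G(w)\ \le\ G(\hat w). \tag{10}
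$$

*The procedure attains it.* Before cross-charging, the procedure has used the segments $[0,e^-)$ of $A$ and $[0,e^+)$ of $B$. Any part lying in a tail is unserved or spilled energy. Cross-charging a volume $z$ extends both segments by $z$, and the next pair is then given by $e^-+z\in I_i$ and $e^++z\in J_j$. This pair exists and satisfies (9) exactly when $g(z)>0$, since $g\le0$ once either tail is reached. So the procedure stops at $z=\hat w$, and by monotonicity no remaining pair satisfies (9).

No store is used on both sides. This is clear if $\hat w=0$. Otherwise let $(i,j)$ be the last pair cross-charged. For any store $k$ which has delivered energy and any store $l$ which has absorbed it,

$$
v_k\le v_i<\eta_jv_j\le\eta_lv_l\le v_l, \tag{11}
$$

so $k\ne l$. Thus for $r=\hat r$ we may take $I=[0,e^-+\hat w)$ and $J=[0,e^++\hat w)$, and equality holds throughout (10).

Finally, if $u(\hat r)\ne0$, a tail was reached before cross-charging. Then $\hat w=0$ and every store is at the limit required by (5). So $\hat r$ is feasible and greedy. ∎

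The following two remarks are not needed for the proof.

**Remark 1 (reversals).** The procedure is unchanged if a store may also supply energy by undoing its earlier charging, or accept energy by undoing its earlier discharging. To see this, consider any stage. Let $l$ be a store already charged, $k$ one already discharged, $i$ one with output remaining and $j$ one with input remaining. The two orders and (11) give

$$
v_l\ge\eta_lv_l\ge\eta_jv_j,\qquad v_i\ge v_k\ge\eta_kv_k,\qquad v_l>v_k\ge\eta_kv_k .
$$

So no pair involving a reversal satisfies (9).

**Remark 2 (uniqueness).** The maximisers are exactly the feasible decisions giving equality in (10). Suppose that $v_i\ne v_j$, $\eta_iv_i\ne\eta_jv_j$ and $v_i\ne\eta_jv_j$ whenever $i\ne j$. Then $\hat r$ is the only greedy maximiser.

Indeed, for a greedy maximiser $r$, equality in the first inequality forces the stores to be used in order, and (5) puts the tails last. So $r$ is determined by $w$. Equality in the second gives $w\ge\hat w$ and $g=0$ on $[\hat w,w)$. If $w>\hat w$, then $X,Y>0$, so $u=0$ by (5). The equation $g(\hat w)=0$ then says that $v_i=\eta_jv_j$ for two stores with $r_i<0<r_j$, which is excluded.
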